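# A Cube-Root Law for Personalized Federated Edge Learning in Planar Multi-cell Non-coherent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how fast each edge device (ED) in a multi-cell network can train a model for its own loss. Communication is by one-bit non-coherent votes, and no node knows which EDs have similar data. The losses are non-convex and $L$-smooth with initial gap at most $\Delta$, the gradient noise has variance at most $\sigma^2$, and the nodes share randomness. The peers of an ED include all EDs whose gradients agree with its own to within $\varepsilon$ divided by a logarithmic factor. We consider planar deployments in which neighboring EDs are individually audible and know their addresses. We give one protocol under which each ED $k$ finds an $\varepsilon$-stationary point in $\tilde O(L\Delta\tau_k/\varepsilon^2+\sigma^2/\varepsilon^2)$ rounds. Here, $\tau_k$ is the least radius whose product with the number of peers within that radius reaches $\sigma^2/\varepsilon^2$. The bound is independent of the network size and the number of tasks, and it needs no separation between tasks. For finite-range channels, high dimension, and evenly spread peers, we prove a converse that matches up to logarithms, even for noiseless links of unlimited rate. At peer density $p$, $\tau_k$ has order $\min\{\sigma^2/\varepsilon^2,(\sigma^2/(p\varepsilon^2))^{1/3}\}$. Under symmetric gradient noise, we also give an over-the-air aggregation scheme for crowded cells.

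## I. Introduction

Over-the-air computation (OAC) aggregates the updates of many EDs on shared wireless resources. Majority vote based on frequency-shift keying (FSK-MV) does so without channel state information [2]. Adeli and Şahin [1] use it in both the uplink (UL) and the downlink (DL), so that inter-cell interference carries information between edge servers (ESs). Their stated goal is personalized: each ED should minimize its own loss. Their analysis, however, assumes regular connectivity and treats the neighbors' votes as estimates of an ED's own gradient sign. It leaves open how much an ED can gain from a large network in which most nearby EDs work on other tasks.

One difficulty is that the useful collaborators are unknown. The non-coherent schemes in [3], [4] train one common model. In [5], each cell has its own task, and in [6], clustered models are trained at a single server. With ideal links, known dissimilarities are used to weight gradients in [7], and clients are split recursively in [8]. The guarantees in [9] require separated clusters. Those in [10] do not, but the analyzed weights depend on exact gradient differences. In the main algorithms of [9] and [10], each client also evaluates gradients at the other clients' models.

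A second difficulty is that the collaborators may be far apart, while all tasks share one channel. For a common loss and noiseless links, Tyurin and Richtárik [11] determine the optimal time of zero-respecting methods up to a logarithm of the network size. Our parameter $\tau_k$ is essentially their equilibrium time, restricted to the peers of ED $k$. It describes a network that knows those peers and works for ED $k$ alone.

In this study, we show that a regular planar FSK-MV network gives this speed to every ED at once, up to logarithms and an additive $\sigma^2/\varepsilon^2$ (Theorem 1). The ESs operate exactly as in [1]. For finite-range networks in high dimension, we prove lower bounds for all randomized protocols (Theorem 2). They match when the peers are evenly spread (Corollary 1). At a fixed peer density, the complexity is then $\tilde\Theta(\varepsilon^{-8/3})$, the exponent that [11] yields for identical data on a noiseless planar mesh. Local training needs $\Theta(\varepsilon^{-4})$ rounds [12]. Finally, under symmetric noise, we treat cells that are too crowded for individual EDs to be heard (Theorem 3).

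The EDs form groups by comparing their own gradients with shared random hyperplanes. Such hyperplanes come from locality-sensitive hashing [14], and our logarithmic potential is related to region growing [15]. We also use mesh sorting [16], the hard function of [13], and a variant of the oracle of [12].

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{clip}_R$ is the projection onto the ball of radius $R$. The letters $c$ and $C$ denote positive absolute constants. Unless stated otherwise, $\tilde O$ hides powers of logarithms of $Q$, $1/\beta$, $1/\delta$, $L\Delta/\varepsilon^2$, and $\sigma/\varepsilon$, which are defined below.

## II. System Model

The network has $K$ EDs, $S$ ESs, and no backhaul. The model has $Q$ parameters. In one round, each ED may draw one stochastic gradient, and there are $Q$ votes in the UL followed by $Q$ votes in the DL. All nodes share a round counter and a source of public randomness.

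### A. Signal Model in Uplink and Downlink

ED $j$ casts a vote $b_j\in\{\pm1\}$ by activating one of two subcarriers with symbol energy $2$. ES $s$ outputs the sign $v_s$ of the difference of the two received energies. The fading is Rayleigh and independent across links and subcarriers. The two energies are therefore independent exponentials, and each is the larger one with probability proportional to its mean [1]. Hence,

$$
\mathbb E[v_s\mid b]=\sum_jU_{sj}b_j,\qquad U_{sj}=\frac{P_{sj}}{\sum_lP_{sl}+\sigma_{\rm ES}^2},\tag{1}
$$

where $P_{sj}$ is the average gain and $\sigma^2_{\rm ES}$ is the noise variance. The DL obeys the same law with a matrix $V$. If each ES rebroadcasts its detected vote, as in [1], ED $k$ receives a sign with mean $\sum_jW_{kj}b_j$, where $W=VU$. These three matrices are non-negative with row sums at most one.

We call the deployment **$\beta$-regular** if the EDs are divided into non-empty *tiles* that form a square grid, and each tile has a *head* ED with the following property. The entries of $W$ are at least $\beta$, in both directions, between the head and each ED of its tile, and between the heads of side-adjacent tiles. A tile then has at most $1/\beta$ EDs. Each ED knows $\beta$, its tile, and its index in the tile, but no channel gain. Distances are measured between tiles in the maximum norm.

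The fixed-connectivity hexagonal layout of [1] is regular with $\beta=1/((6+\sigma_{\rm ES}^2)(3+\sigma_{\rm ED}^2))$, where $\sigma_{\rm ED}^2$ is the DL noise variance. Its tiles are the rhombi of the ES lattice, with two EDs each. Non-lattice layouts also qualify. Suppose that the gains are within constant factors of $(1+\text{distance})^{-\alpha}$ for some $\alpha>2$, and that every unit square contains a positive, bounded number of EDs and of ESs. The total received powers are then bounded, so $\beta$ does not depend on the network size.

### B. Problem Statement and Learning Model

ED $k$ draws stochastic gradients of its personalized loss $F_k:\mathbb R^Q\to\mathbb R$. It seeks an $\varepsilon$-stationary point, i.e., a point with $\|\nabla F_k(w)\|\le\varepsilon$. The initial gap $\Delta$, the smoothness $L$, and the noise level $\sigma$ are specified in Assumptions 1–3. Throughout, $\varepsilon^2\le L\Delta$ and

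$$n_\varepsilon\triangleq\sigma^2/\varepsilon^2\ge1.$$

Following the received gradient vote does not solve this problem in general. Consider one ES and two EDs with equal DL gains, a common initial point, and losses $\frac12(w\mp1)^2$. Their models have equal means in every round, so their expected gradient magnitudes sum to at least $2$.

We call ED $j$ a **$\mu$-peer** of ED $k$ if

$$
\|\nabla F_j(w)-\nabla F_k(w)\|\le\mu\,(\varepsilon+\|\nabla F_k(w)\|)\quad\text{for all }w.\tag{2}
$$

Let $N_k(r)$ be the number of peers at distance less than $r$ from ED $k$, including $k$ itself, and define

$$
\tau_k\triangleq\min\{r\in\mathbb N:\ rN_k(r)\ge n_\varepsilon\}.\tag{3}
$$

In $r$ rounds, these peers draw $rN_k(r)$ samples, while one gradient of accuracy $\varepsilon$ takes $n_\varepsilon$ samples. No node knows the peer relation or $\tau_k$.

## III. Multi-cell Personalized Learning

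A run of the proposed scheme takes place in a *zone* $\mathcal Z$, which is a set of EDs with weights $u_j\ge0$. We write $u(A)=\sum_{j\in A}u_j$. Each ED keeps a binary label, and the EDs of a zone with equal labels form a *group*. For design parameters $\Lambda,N\ge1$, set

$$
\theta=\frac{\varepsilon}{2\cdot10^4},\quad \kappa=\frac{10^{-6}}{\Lambda},\quad I=\Big\lceil\frac{L\Delta}{\theta^2}+10^6\Lambda^2\Big\rceil,\quad B=\frac{I\theta}{\Lambda},
$$

$$
\eta=\frac\theta L,\quad n_{\rm b}=\Big\lceil\frac{2\sigma^2}{N\theta^2}+\frac{\sigma^2}{B\theta}\Big\rceil,\quad\sigma_{\rm b}=\frac{\sigma}{\sqrt{n_{\rm b}}}.
$$

The clipping radius is $R=B$. If the gradient noise is symmetric about zero, we also allow $R=32\max\{\sigma_{\rm b},\theta\}$. Since $\sigma_{\rm b}^2\le B\theta$ and $B\ge10^6\theta$, both choices satisfy $32\max\{\sigma_{\rm b},\theta\}\le R\le B$.

> **Algorithm 1: One run at ED $j$**
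>
> Start from $w_j=0$ and the empty label. For $t=0,\dots,I-1$:
> 1. Compute a cut bit at $w_j$ (Section III-A).
> 2. Average $n_{\rm b}$ stochastic gradients at $w_j$, and apply $\mathrm{clip}_R$ to obtain $y_j$.
> 3. Obtain the direction of the aggregate $m_A$ of the current group $A$.
> 4. Set $w_j\leftarrow w_j-\eta\,m_A/\|m_A\|$, with no move if $m_A=0$.
> 5. Append the cut bit to the label.
>
> Output the model held at the start of a uniformly random iteration.

An aggregation is *accurate* for $A$ if all its members obtain a common positive multiple of a vector $m_A$ such that

$$
\Big\|m_A-\sum_{j\in A}\frac{u_j}{u(A)}y_j\Big\|\le\theta.\tag{4}
$$

The members of a group thus hold the same model as long as their aggregations are accurate.

### A. Random Cuts at the Edge Devices

In each iteration, the public randomness provides a standard Gaussian vector $a\in\mathbb R^Q$ and an independent threshold $\rho$, uniform on $[-B,B]$. Let

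$$\ell(\rho)=\kappa\,\theta^{1/3}(\theta+|\rho|)^{2/3}.$$

The ED forms three independent averages of $\lceil\sigma^2/\ell(\rho)^2\rceil$ stochastic gradients each. Its cut bit indicates whether the median of their inner products with $a$ exceeds $\rho$. No communication is involved.

Since $\int_0^\infty(\theta+\rho)^{-4/3}d\rho=3\theta^{-1/3}$, the cuts of a run use at most $3I+9\Lambda\sigma^2/(\kappa\theta)^2$ samples in expectation. We skip a run if its public thresholds call for more than 100 times this number, which has probability at most $0.01$. The number of samples per ED in a run is therefore

$$O\big(I+In_\varepsilon/N+\Lambda^3n_\varepsilon\big).\tag{5}$$

### B. Group Aggregation with FSK-MV

**Lemma 1.** Consider a receiver whose detected votes have conditional mean $\sum_jM_jb_j$ and are conditionally independent across channel uses. Divide the transmitters into classes, each with an independent public sequence of $n$ uniform signs. Every transmitter sends its bit multiplied by the sequence of its class. Suppose that all members of one class hold the same bit, and that their weights $M_j$ sum to at least $\beta$. Then the receiver recovers this bit with error probability at most $e^{-n\beta^2/2}$.

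*Proof:* Multiply the detected votes by the sequence of that class. The products are independent signs, and the other classes contribute zero to their mean. The mean thus has the sign of the bit and magnitude at least $\beta$. Hoeffding's inequality gives the claim. ∎

**Lemma 2.** In a $\beta$-regular deployment, partition the grid into rectangular zones with sides at most $4r$, and let $u_j=1$. With ESs that only rebroadcast, all zones can aggregate simultaneously in $\tilde O(r/\beta^3)$ rounds. In any given zone, the result is accurate for all groups with probability at least $1-0.01/I$. Here, $\tilde O$ also hides logarithms of $r$ and $I$.

*Proof:* Each ED rounds the entries of $y_j$ to multiples of $\theta/\sqrt Q$. It sends its head a packet containing this vector, its address in the zone, and a group key. Initially, all keys are equal. Later, the key consists of the least address in the ED's previous group and its latest cut bit. Packets and their partial sums have $\tilde O(Q)$ bits. Each head pads its list to $\lceil1/\beta\rceil$ packets.

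The heads sort the packets by key. Shearsort orders a mesh with sides $O(r)$ along a snake in $O(r\log 2r)$ parallel compare-exchange steps between neighbors [16]. Replacing each comparison by a merge and split handles several packets per tile.

Each group now occupies an interval of the snake. A forward and a backward segmented scan give every packet the vector sum and the least address of its group. A scan takes $O(r)$ steps: scan the rows, combine the row summaries along one column, and return the results along the rows. A second sort, by address, returns the packets to their tiles, where the heads deliver them. The rounded sums satisfy (4) after division by $|A|$.

In each step, an ED sends $\tilde O(Q/\beta)$ bits. Apply Lemma 1 to $W$ with one class per ED, where idle EDs send dummy bits. A union bound over the zone shows that $\tilde O(\beta^{-2})$ votes per bit suffice. Since a round carries $Q$ votes, a step takes $\tilde O(\beta^{-3})$ rounds. ∎

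### C. Convergence Analysis

We use Euclidean versions of the first three assumptions in [1], for every ED $k$.

**Assumption 1** (Bounded loss). $F_k(0)-\inf F_k\le\Delta$.

**Assumption 2** (Smoothness). $\nabla F_k$ is $L$-Lipschitz.

**Assumption 3** (Variance bound). Each stochastic gradient of ED $k$ uses fresh independent randomness, is unbiased for $\nabla F_k$, and has mean squared error at most $\sigma^2$.

**Theorem 1.** Let the deployment be $\beta$-regular, let Assumptions 1–3 hold, and define peers with $\mu=c/\ln(2n_\varepsilon/\beta)$. For $\delta\in(0,1)$, there is a protocol with rebroadcasting ESs, using no knowledge of the peers, with the following property. For each ED $k$, with probability at least $1-\delta$, ED $k$ outputs an $\varepsilon$-stationary point of $F_k$ within

$$
\tilde O\Big(\frac{L\Delta}{\varepsilon^2}\cdot\frac{\tau_k}{\beta^3}+\frac{\sigma^2}{\varepsilon^2}\Big)\tag{6}
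$$

rounds.

The proof rests on a balance. A cut separates two EDs with probability roughly proportional to the distance between their gradients. Hence, a group that misleads ED $k$ shrinks quickly. It cannot shrink for long, because the peers of ED $k$ rarely leave.

**Lemma 3.** Let two EDs have gradients $g$ and $g'$. Put $d=\|g-g'\|$, $\bar d=\min\{d,B\}$, and $\gamma=\theta+\|g\|$. If $\|g\|\le B/8$, then

$$
\frac{\bar d/16-10\kappa\gamma}{B}\le\mathbb P(\text{their cut bits differ})\le\frac{d+10\kappa\gamma}{B}.\tag{7}
$$

*Proof:* First consider the exact bits, computed from $x=\langle a,g\rangle$ and $x'=\langle a,g'\rangle$. They differ with probability at most $\mathbb E|x-x'|/(2B)\le d/(2B)$. The events $|x|\le B/2$ and $|x-x'|\ge d/2$ have probabilities at least $15/16$ and $0.6$, respectively. When both occur, the interval between $x$ and $x'$ meets $[-B,B]$ in length at least $\bar d/2$. The exact bits therefore differ with probability at least $\bar d/(8B)$.

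Next, let $\Sigma$ be the noise covariance of the first ED, and put $\zeta=\sqrt{a^{\rm T}\Sigma a}/\sigma$. Then $\mathbb E\zeta^2\le1$ and $\mathbb E\zeta^4\le3$. A wrong bit requires two of the three projections to deviate by at least $z=|\rho-x|$. By Chebyshev's inequality, its probability given $(a,\rho)$ is at most

$$\min\{1,\ 3\zeta^4\ell(\rho)^4/z^4\}.$$

We integrate over $\rho$, using $\int_{\mathbb R}\min\{1,3s^4/t^4\}\,dt\le4s$. Put $X=\theta+|x|$.

- If $z\le X$, then $\ell(\rho)\le2\kappa X$. This region contributes at most $8\kappa\zeta X$.
- If $z>X$, then $z>\theta$ and $\ell(\rho)\le\kappa\theta^{1/3}(2z)^{2/3}$. This region contributes at most $115\kappa^4\zeta^4\theta$.

As $\mathbb E[\zeta X]\le\gamma$, the expected integral is at most $9\kappa\gamma$. It is also at most $8\kappa B$, because $\ell\le2\kappa B$ on $[-B,B]$. The first bit is thus wrong with probability at most $5\kappa\min\{\gamma,B\}/B$. The same argument bounds the error of the second bit by $5\kappa(\gamma+\bar d)/B$. Since $5\kappa\le1/16$, (7) follows. ∎

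**Proposition 1.** Let Assumptions 1–3 hold and let $k\in\mathcal Z$. Let $G\subseteq\mathcal Z$ be a set of $\mu$-peers of $k$ with $u(G)>0$ and $\mu\le\kappa\theta/\varepsilon$. Suppose that

$$\max_{j\in\mathcal Z}u_j\le\frac{u(G)}N,\qquad1+\ln\frac{2u(\mathcal Z)}{u(G)}\le\Lambda.$$

Suppose also that, whenever the group $A$ of ED $k$ has $u(A)\ge u(G)/2$, its aggregation is accurate with conditional probability at least $1-0.01/I$. Then the output $w$ of ED $k$ satisfies $\|\nabla F_k(w)\|\le\varepsilon/2$ with probability at least $0.9$.

*Proof:* We analyze a run that is never skipped and in which each such failed aggregation is replaced by the exact mean. It agrees with the actual run except with probability $0.02$.

Let $A_t$, $w_t$, and $g_t$ be the group, the model, and the gradient of ED $k$ at iteration $t$. Put $\gamma_t=\theta+\|g_t\|$ and

$$
D_t=\sum_{j\in A_t}\frac{u_j}{u(A_t)}\min\{\|\nabla F_j(w_t)-g_t\|,B\}.
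$$

Let $\nu$ be the first $t$ with $\|g_t\|>B/8$ or $u(A_t\cap G)<u(G)/2$, capped at $I$. Define $\Gamma=\mathbb E\sum_{t<\nu}\gamma_t$, which is finite.

*Step 1: Total disagreement.* Use $1-x\le-\ln x$ for all terms but the last, and bound the last by one. This gives

$$\sum_{t<\nu}\Big(1-\frac{u(A_{t+1})}{u(A_t)}\Big)\le1+\ln\frac{2u(\mathcal Z)}{u(G)}\le\Lambda.$$

By (7), the conditional mean of the $t$th term is at least $(D_t/16-10\kappa\gamma_t)/B$. Hence,

$$\mathbb E\sum_{t<\nu}D_t\le16I\theta+160\kappa\Gamma.\tag{8}$$

*Step 2: Clipping.* Condition on the past at an iteration $t<\nu$. For $j\in A_t$, write $g'=\nabla F_j(w_t)$ and $c_j=\mathrm{clip}_R(g')$, and let $\xi$ be the noise of its batch average. We claim that

$$\|\mathbb Ey_j-c_j\|\le\theta+\|c_j\|/16.\tag{9}$$

If $\|g'\|\ge R/2$, the left side is at most $\sigma_{\rm b}\le R/32\le\|c_j\|/16$, because clipping is non-expansive. Otherwise, $c_j=g'$, and there are two cases.

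- For $R=B$, the left side is at most $\mathbb E(\|\xi\|-R/2)_+\le\sigma_{\rm b}^2/(2R)\le\theta$.
- For symmetric noise, use the odd, non-expansive map $\psi(y)=y-\mathrm{clip}_R(y)$. The left side equals $\|\mathbb E[\psi(g'+\xi)-\psi(\xi)]\|$. This is at most $\|g'\|\,\mathbb P(\|\xi\|>R/2)\le\|g'\|/256$.

Let $\lambda=\max\{1,\|g_t\|/R\}$, so that $\lambda c_k=g_t$. We also have

$$\lambda\|c_j-c_k\|\le2\min\{\|g'-g_t\|,B\}.\tag{10}$$

Indeed, the left side is at most $2\lambda R\le2B$. For $\lambda=1$, the other bound follows from non-expansiveness. For $\lambda>1$, the vector $\lambda c_j$ points along $g'$, and its norm lies between $\|g'\|$ and $\|g_t\|$. It is therefore within $\|g'-g_t\|$ of $g'$.

*Step 3: Descent.* The vectors $y_j$ are conditionally independent with variances at most $\sigma_{\rm b}^2$. Their weighted mean thus has variance at most $2\sigma_{\rm b}^2/N\le\theta^2$. Write $m=m_{A_t}$. From (4), (9), (10), and $\lambda\theta\le\theta+\|g_t\|/32$,

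$$
\lambda\,\mathbb E\|m-c_k\|\le2D_t+\frac{\|g_t\|+2D_t}{16}+3\lambda\theta\le\frac{17}8D_t+\frac5{32}\|g_t\|+3\theta.
$$

Moreover, $\langle c_k,m/\|m\|\rangle\ge\|c_k\|-2\|m-c_k\|$, also when $m=0$ and the direction is read as zero. Assumption 2 now gives

$$\mathbb E[F_k(w_{t+1})\mid\text{past}]\le F_k(w_t)-\eta\big(\gamma_t/2-5D_t-7\theta\big).$$

Sum over $t<\nu$, and use (8), $\Delta/\eta\le I\theta$, and $800\kappa\le1/4$. We obtain

$$\frac1\eta\,\mathbb E[F_k(w_\nu)-\inf F_k]+\frac\Gamma4\le88I\theta.\tag{11}$$

*Step 4: Early stopping is unlikely.* Smoothness implies $\|\nabla F_k\|^2\le2L(F_k-\inf F_k)$. By (11), $\mathbb E\|g_\nu\|^2\le176I\theta^2$, and so

$$\mathbb P(\|g_\nu\|>B/8)\le11264\Lambda^2/I<0.012.$$

The gradient of a peer in $A_t$ is within $\kappa\gamma_t$ of $g_t$. By (7) and (11), a given peer has left the group by time $\nu$ with probability at most $11\kappa\Gamma/B\le3872\kappa\Lambda<0.004$. Markov's inequality gives $\mathbb P(u(A_\nu\cap G)<u(G)/2)<0.008$. Thus, $\mathbb P(\nu<I)<0.02$.

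Finally, the output index $t^*$ satisfies

$$\mathbb P(t^*<\nu,\ \|g_{t^*}\|>10^4\theta)\le\Gamma/(10^4I\theta)<0.04.$$

The failure probabilities sum to less than $0.1$. ∎

*Proof of Theorem 1:* Take $\Lambda=1+\ln(512n_\varepsilon^2/\beta)$, and go through the scales $r=1,2,4,\dots$ with $r<4n_\varepsilon$. At scale $r$, set $N=\max\{1,n_\varepsilon/r\}$. Use the four partitions into squares of side $4r$ with offsets in $\{0,2r\}^2$, truncated at the boundary of the grid. For each partition, perform $\lceil\log_{10}(2/\delta)\rceil$ independent runs of Algorithm 1 with the aggregation of Lemma 2.

After each run, every ED estimates the gradient norm of its candidate. It takes the median of the norms of $\tilde O(1)$ averages, each of $\lceil64n_\varepsilon\rceil$ samples. By the inequalities of Chebyshev and Hoeffding, all estimates of ED $k$ are within $\varepsilon/4$ except with probability $\delta/2$. The ED outputs the first candidate whose estimate is at most $3\varepsilon/4$, and continues to participate afterward.

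Since $\tau_k\le\lceil n_\varepsilon\rceil$, some scale satisfies $\tau_k\le r<2\tau_k$. At this scale, one of the four partitions places all tiles at distance less than $r$ from $k$ in one zone. That zone has at least $N$ peers of $k$ and at most $256n_\varepsilon^2/\beta$ EDs. By Proposition 1, one of its runs gives a candidate with gradient norm at most $\varepsilon/2$, except with probability $\delta/2$. ED $k$ has therefore produced a correct output by the end of this scale.

By (5) and Lemma 2, scale $r$ takes $\tilde O(Ir/\beta^3+n_\varepsilon)$ rounds. Summing over $r<2\tau_k$ gives (6). ∎

## IV. Converse Results

In a *range-$h$ protocol*, with integer $h\ge1$, each ED draws one stochastic gradient per round at any point. It then sends arbitrary noiseless messages to all EDs within distance $h$. Shared randomness is allowed.

This class includes every wireless protocol on a deployment in which EDs with non-zero gains to a common ES are within distance $h$ of each other. Indeed, those EDs can simulate the ES and its channels. The fixed-connectivity hexagonal layout of [1] is an example.

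For a set $G$ of EDs, let $\tau_G$ be the minimum of (3) over the members of $G$, when only members of $G$ are counted as peers.

**Theorem 2.** Consider a grid with at most $1/\beta$ EDs per tile, and let $\varepsilon^2\le cL\Delta$. Let $Q$ exceed a threshold that is polynomial in $L\Delta/\varepsilon^2$, $n_\varepsilon$, and $1/\beta$. Fix any randomized range-$h$ protocol with $T$ rounds.

(a) For every set $G$ and every $k\in G$, there is an instance satisfying Assumptions 1–3 in which all EDs of $G$ have the same loss and the following holds. If

$$T\le c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac{\tau_G}h,$$

then the output of ED $k$ is $\varepsilon$-stationary with probability at most $0.1$. This holds even if the protocol knows $G$.

(b) Assign each ED other than $k$ one of the losses $F^\pm(w)=\frac L2\|w\|^2\pm2\varepsilon w_1$, in any known pattern. Let the gradient noise be $\mathcal N(0,\sigma^2)$ in the first coordinate. If ED $k$ succeeds with probability at least $3/4$ both for $F_k=F^+$ and for $F_k=F^-$, then $T\ge n_\varepsilon/16$.

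*Proof of (a):* We use the following construction from [13, Secs. 4–5]; see also [12]. For each $J$, there is a smooth function

$$f(x)=\sum_{i=1}^J\phi(x_{i-1},x_i),\qquad x_0=1,$$

with $\phi(s,t)=0$ for $|s|\le1/2$ and $\|\nabla f\|_\infty\le23$. Let $O$ be a $Q\times J$ matrix with orthonormal columns $o_1,\dots,o_J$, and define

$$\hat f(w)=f(O^{\rm T}\pi(w))+\frac{\|w\|^2}{10},\qquad\pi(w)=\frac w{\sqrt{1+\|w\|^2/(230^2J)}}.$$

Then $\hat f(0)-\inf\hat f\le12J$, and $\nabla\hat f$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0$. Moreover, $\|\nabla\hat f(w)\|>1/2$ whenever $|\langle o_J,\pi(w)\rangle|<1/2$.

*The instance.* Choose $O$ uniformly at random, and set $J=\lfloor L\Delta/(48\ell_0\varepsilon^2)\rfloor\ge10$. The EDs outside $G$ have the zero loss, and those in $G$ have

$$F(w)=\frac{4\ell_0\varepsilon^2}L\,\hat f\Big(\frac{Lw}{2\ell_0\varepsilon}\Big).$$

Assumptions 1 and 2 hold, and $\nabla F$ equals $2\varepsilon\nabla\hat f$ at the rescaled point.

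For a rescaled query $w$, put $x=O^{\rm T}\pi(w)$, and let $i\ge0$ be the largest index with $|x_i|\ge1/2$. Only the first $i+1$ terms of $f$ contribute to $\nabla f(x)$. The oracle multiplies coordinates $i$ and $i+1$ of $\nabla f(x)$, where they exist, by $z/q$ before applying the chain rule. Here, $z$ is a fresh Bernoulli($q$) coin, $q=\min\{1,c_1/n_\varepsilon\}$, and $c_1=8\cdot23^2$. Since $\pi$ is non-expansive, Assumption 3 holds. Given $i$, the answer depends on $O$ only through $o_1,\dots,o_{i+z}$.

*Levels.* Discard the EDs farther than $hT$ from $k$, since they cannot affect its output. Give every ED a level, initially zero. A coin $z=1$ at an ED of $G$ raises its level by one, up to $J$. Each exchange of messages replaces a level by the maximum level within distance $h$. The levels depend only on the coins.

Consider a modified run in which the oracle searches for $i$ only up to the ED's level before the coin, and uses only the first $i+1$ terms of $f$. Condition on all coins and all randomness of the protocol. By induction, the state of an ED at level $l$ depends only on $o_1,\dots,o_l$. Given these columns, each later column $o_{l'}$ is uniform on the unit sphere of their orthogonal complement. Hence, its rescaled query or output $w$ satisfies

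$$\mathbb P\big(|\langle o_{l'},\pi(w)\rangle|\ge1/2\big)\le4\cdot230^2J/(Q-J).$$

There are polynomially many queries. For large $Q$, none of these events occurs, except with probability $0.01$. In that case, the modified and actual runs coincide, and ED $k$ fails unless its final level is $J$.

*Growth of the levels.* Level $J$ requires a chain of $J$ successful coins at strictly increasing times. Consecutive coins that are $s$ rounds apart must be within distance $hs$. If $\tau_G=1$, this is impossible, as $T<J$.

Otherwise, put $r=\tau_G-1$. Every $r\times r$ block of tiles contains fewer than $n_\varepsilon/r$ members of $G$. The tiles within distance $hs$ of a given tile are covered by at most $(1+3hs/r)^2\le e^{6hs/r}$ such blocks. Let $\omega=(6h+3c_1)/r$. Since the time gaps of a chain sum to at most $T$, the expected number of chains is at most

$$
\frac{c_1T}re^{6hT/r}\cdot e^{\omega T}\Big(\sum_{s\ge1}\frac{c_1}re^{6hs/r-\omega s}\Big)^{J-1}\le e^{2\omega T}\,3^{1-J}.
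$$

For small $c$, the hypothesis gives $T\le J/(4\omega)$, and the right side is less than $0.01$. Averaging over $O$ yields a fixed instance with the stated property.

*Proof of (b):* No point is $\varepsilon$-stationary for both losses. The two instances differ only in the samples of ED $k$, each of which contributes relative entropy $8/n_\varepsilon$. By Pinsker's inequality, the two laws of the output are within total variation distance $2\sqrt{T/n_\varepsilon}$. Success on both instances requires this distance to be at least $1/2$. ∎

**Corollary 1** (Cube-root law). Consider a $\beta$-regular deployment of range $h$, with $\beta$ and $h$ fixed, and let $\varepsilon$ and $Q$ be as in Theorem 2. For $0<p\le1/4$, put $r_0=\lceil\min\{n_\varepsilon,(n_\varepsilon/p)^{1/3}\}\rceil$, and let the side of the grid be at least $2r_0$. Define peers as in Theorem 1, and consider the instances that satisfy Assumptions 1–3 and $N_k(r_0)\ge pr_0^2$. The minimax number of rounds for ED $k$ to succeed with probability $3/4$ is

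$$
\tilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\min\Big\{\frac{\sigma^2}{\varepsilon^2},\Big(\frac{\sigma^2}{p\,\varepsilon^2}\Big)^{1/3}\Big\}+\frac{\sigma^2}{\varepsilon^2}\right).\tag{12}
$$

*Proof:* We have $\tau_k\le r_0$, so Theorem 1 gives the upper bound.

The grid contains an $r_0\times r_0$ block with the tile of $k$ at a corner. For the first term of the lower bound, let $G\ni k$ contain one ED from each tile of the sublattice through $k$ with spacing $\lfloor p^{-1/2}\rfloor$. The block contains at least $pr_0^2$ members of $G$. Every member has at most $32pr^2+2$ members at distance less than $r$, so $\tau_G\ge cr_0$. Now apply Theorem 2(a).

For the second term, apply Theorem 2(b) with a checkerboard pattern. For either sign, $N_k(r_0)\ge\max\{1,\lfloor r_0^2/2\rfloor\}\ge pr_0^2$. ∎

For example, let $M\le n_\varepsilon^2$ unrelated tasks be evenly interleaved, so that $p$ has order $1/M$. The first term of (12) then grows only as $M^{1/3}$, although all tasks use the same subcarriers and no ED knows who shares its task.

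## V. Over-the-Air Aggregation in Crowded Cells

The bound (6) deteriorates when a tile contains many EDs, since $\beta$ is then small. We now compute the group sums by superposition. The ESs may add and forward integers, but they need not know any label.

Consider a zone consisting of $S_0$ ESs and the set $\mathcal Z$ of EDs that they serve. For every ED of the network, let $u_j$ be the sum of $U_{sj}$ over these ESs. We replace regularity by three conditions:

1. Each ED $j\in\mathcal Z$ has $V_{js}\ge\beta$ for its serving ES $s$.
2. The ESs are joined by a known rooted tree of depth $d_0$. Along each edge, in both directions, the EDs served by one ES have total UL weight at least $\beta$ at the other ES.
3. The interference from outside satisfies $\sum_{j\notin\mathcal Z}u_j\le\sqrt{S_0}/\beta$, as for a planar region that is disturbed mainly along its boundary.

Nodes outside the zone follow the same schedule with independent public signs.

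**Theorem 3.** Let Assumptions 1–3 and the conditions above hold, and let the gradient noise be symmetric about zero. Choose $p\in(0,1]$ and $N\ge1$ such that $u_j\le pS_0/N$ for all $j\in\mathcal Z$. Define peers with $\mu=c/\ln(2/p)$. There is a protocol with

$$
\tilde O\left(\frac{L\Delta}{\varepsilon^2}\Big[\frac{\sigma^2}{N\varepsilon^2}+\frac1{\beta^4}\Big(d_0+\frac N{p^2S_0}+\frac1p\Big)\Big]+\frac{\sigma^2}{\varepsilon^2}\right)\tag{13}
$$

rounds and the following property. Each ED of the zone whose peers in the zone have total weight at least $pS_0$ outputs an $\varepsilon$-stationary point with probability at least $0.9$. Here, $\tilde O$ also hides logarithms of $|\mathcal Z|$, $S_0$, $N$, and $1/p$.

*Proof:* We apply Proposition 1 with $\Lambda=1+\ln(2/p)$ and $R=32\max\{\sigma_{\rm b},\theta\}\le32\sqrt N\theta$. Since $u(\mathcal Z)\le S_0$, it remains to provide the aggregation.

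*One sketch.* We use an over-the-air form of the hashing in [17]. Let $n$ be the least power of two above $C(N/(\beta^2p^2S_0)+1/p)$, for a large constant $C$. Multiply the columns of an $n\times n$ Hadamard matrix by fresh public signs. Publicly assign to each label $A$ an independent uniform row $(H_{A,l})_{l\le n}$.

Suppose that ED $j\in A$ holds $z_j\in[-1,1]^{2Q}$. In slot $l$, it casts $2Q$ independent votes with mean vector $H_{A,l}z_j$. Let $Y_l$ be the sum of the vectors detected by the ESs of the zone.

The ESs compute and distribute $Y_1,\dots,Y_n$ along the tree. To cross an edge, an ES sends bits to its EDs, which repeat them as one class in the sense of Lemma 1. With pipelining and a final DL transmission, this takes $\tilde O((n+d_0)/\beta^2)$ rounds. The members of $A$ then form

$$Z_A=\frac1n\sum_lH_{A,l}Y_l.$$

Given the row indices, (1) shows that $\mathbb EZ_A$ is the sum of $u_jz_j$ over the EDs of the zone that use the row of $A$. The detection noise, the vote randomization, and the outside interference are uncorrelated. The last has zero mean and is uncorrelated across slots because of the column signs. Each coordinate of $Z_A$ thus has conditional variance at most

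$$
\frac1n\Big(S_0+\sum_{j\in\mathcal Z}u_j^2+\frac{S_0}{\beta^2}\Big)\le\frac{3p^2S_0^2}{CN}.\tag{14}
$$

*Measuring the groups.* First let all entries of every $z_j$ equal one. The first coordinate of $Z_A$ estimates $u(A)$ with mean absolute error at most $S_0/n+pS_0\sqrt{3/C}\le pS_0/32$. The median of $\tilde O(1)$ repetitions is therefore within $pS_0/8$ for all groups, except with probability $0.003/I$.

A group is *active* if its estimate is at least $3pS_0/8$. Every group of weight at least $pS_0/2$ is then active, and at most $4/p$ groups are active. The other groups use $z_j=0$ in the next stage and do not move.

*Summing the gradients.* Kashin's theorem provides an absolute constant $C_{\rm K}$ and a $Q\times2Q$ matrix $\Phi$ with orthonormal rows such that every $y$ equals $\Phi x$ for some $x$ with $\|x\|_\infty\le C_{\rm K}\|y\|/\sqrt Q$ [18]. Each active ED thus chooses $z_j\in[-1,1]^{2Q}$ with $y_j=C_{\rm K}R\,\Phi z_j/\sqrt Q$.

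Let $u(A)\ge pS_0/2$. No other active group uses the row of $A$, except with probability $4/(pn)\le4/C$. Given this event, (14) shows that

$$\frac{C_{\rm K}R}{\sqrt Q\,u(A)}\Phi Z_A$$

estimates the weighted mean of the group with mean squared error $O(\theta^2/C)$. For large $C$, one estimate is therefore within $\theta/6$ with probability at least $3/4$.

Repeat the sketch $\tilde O(1)$ times. As in [19], select the estimate that is the center of the smallest ball containing more than half of the estimates. Except with probability $0.003/I$, more than half are within $\theta/6$, and then the selected one is within $\theta/2$. Neither this selection nor the resulting direction requires knowledge of $u(A)$.

By Lemma 1, the decoding errors in one iteration can be limited to probability $0.003/I$. The aggregation is thus accurate with the probability required by Proposition 1. Adding (5) to its cost over $I$ iterations gives (13). ∎

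As an example, fix $p$, $\beta$, $L\Delta$, and $\sigma$, and take a planar zone with $S_0\asymp1/\varepsilon$ and $d_0=O(\sqrt{S_0})$. If the cells are crowded enough that $u_j=O(S_0^{-1/2})$, we may choose $N\asymp S_0^{3/2}$. Then (13) becomes $\tilde O(\varepsilon^{-5/2})$, and further EDs affect only the logarithms.

## VI. Concluding Remarks

In this paper, we show that one-bit non-coherent votes in a regular planar network let every ED benefit from its nearby peers without knowing who they are. For finite range, high dimension, and evenly spread peers, the resulting complexity (12) is optimal up to logarithms, even among protocols with noiseless links of unlimited rate. Under symmetric noise, superposition extends the method to crowded cells.

The results have several limits. The converse does not cover path loss of infinite range, and it can be loose for an ED whose peers are much denser elsewhere. We give no converse for Theorem 3 or for the logarithm in the peer tolerance. Theorem 1 uses the votes as spread-spectrum links and requires tile addresses. The constants are not optimized, and we have not evaluated the protocols numerically.
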